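# The number of score evaluations needed by proximity-constrained subset scans

Claude

*Autonomous unpublished manuscript*

**Summary.** The fast localized scan and multiscan of Neill (2012) maximize a score over subsets of spatial neighbourhoods. For $N$ locations and neighbourhoods of at most $k$ locations, they evaluate $O(Nk)$ and $O(Nk^2)$ subsets respectively. We determine, to within a factor $\log k$, how far these numbers can be reduced in the plane by an exact method that accepts every quasi-convex score which is non-decreasing in the count and accesses the score only by evaluating it. The worst case numbers are $Nk^{1/2}$ for the localized scans and $Nk^{3/2}$ for the multiscan that penalizes neighbourhood size. The multiscan that penalizes radius needs order $Nk^2$ evaluations, even on a line. The lower bounds are unconditional and allow randomization. After preprocessing of the map, our algorithms attain them in running time as well, up to logarithmic factors. For the Poisson and Gaussian scores specifically, we show that the localized scan on $O(n^2)$ locations is at least as hard as detecting a negative triangle in a graph on $n$ vertices.

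*Keywords*: Algorithms; Computational geometry; Lower bounds; Scan statistics; Subset scan

## 1. Introduction

An outbreak of disease may affect an irregular group of nearby locations. Neill (2012) detects such groups by maximizing a likelihood ratio over all subsets of each location's neighbourhood. His linear time subset scanning (LTSS) property makes this feasible: the best subset of a neighbourhood consists of the locations with the highest ratios of count to baseline, so only $k$ of its $2^k$ subsets need to be scored.

The resulting scans treat each neighbourhood separately, although nearby neighbourhoods share most of their locations. Since the search is repeated for every day of data and every replicate of a randomization test, it is natural to ask how much of the work can be shared. The difficulty is that exchanging one location of a neighbourhood can change all $k$ of its candidate subsets.

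We show that a polynomial saving is possible for three of Neill's four scans and impossible for the fourth, and we find the optimal exponent in each case (Table 1). The upper bounds rest on a combinatorial fact. Along any sequence of neighbourhoods, each insertion or deletion of a location contributes, on average, only logarithmically many subsets that can be optimal overall. The lower bounds come from explicit maps on which many subsets are in contention at once.

**Table 1.** Worst case numbers of score evaluations, for neighbourhoods of at most $k$ locations, with $k$ sufficiently large and $k\le N/2$

| Scan | Space | Neill (2012) | Upper bound here | Lower bound here |
|---|---|---|---|---|
| Fixed $k$ | Plane | $O(Nk)$ | $O(Nk^{1/2}\log k)$ | $\Omega(Nk^{1/2})$ |
| Fixed $r$ | $\mathbb R^d$, $d\ge2$ | $O(Nk)$ | $O(Nk^{1-1/d})$ | $\Omega(Nk^{1-1/d})$ |
| Multiscan $k$ | Plane | $O(Nk^2)$ | $O(Nk^{3/2}\log k)$ | $\Omega(Nk^{3/2})$ |
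| Multiscan $r$ | $\mathbb R^d$, $d\ge1$ | $O(Nk^2)$ | Unchanged | $\Omega(Nk^2)$ |

The lower bounds in Table 1 concern methods which, like Neill's, work for the whole class of scores. Section 5 gives separate, conditional evidence that specializing to the Poisson or Gaussian score gains little for the planar localized scans.

## 2. Proximity-constrained subset scans

### 2.1. The scans and their cost

Locations $s_1,\dots,s_N\in\mathbb R^d$ have counts $c_i\ge0$ and baselines $b_i>0$. The *priority* of $s_i$ is $c_i/b_i$. A subset $S$, possibly empty, has total count $C(S)$, total baseline $B(S)$ and score $F(S)=F\{C(S),B(S)\}$. We call $F$ *admissible* if it is quasi-convex and non-decreasing in $C$ on a convex set containing all these totals. This is the class in theorem 1 of Neill (2012). It includes the statistic of Kulldorff (1997) and the expectation-based Poisson (EBP) and Gaussian (EBG) scores

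$$C\log(C/B)+B-C\qquad\text{and}\qquad (C-B)^2/2B,$$

which are set to 0 for $C\le B$.

Every location is a possible centre, and the four scans are as follows.

(a) The *fixed $k$* scan maximizes $F(S)$ over subsets of $k$-neighbourhoods, each consisting of a centre and its $k-1$ nearest neighbours.

(b) The *fixed $r$* scan uses instead the locations within distance $r$ of a centre.

(c) The *multiscan $k$* maximizes $F(S)-Lk$ over subsets of $k$-neighbourhoods with $k\le k_{\max}$, for a given $L>0$.

(d) The *multiscan $r$* uses the same neighbourhoods but maximizes $F(S)-Lr$, where $r$ is the distance from the centre to the furthest member of the neighbourhood.

For (a), (c) and (d), we assume that the distances from any one location to the others are distinct.

An *evaluation* computes $F$ at one point $(C,B)$. Other arithmetic operations and comparisons have unit cost. Neill's running times assume precomputed lists of neighbours. We likewise allow polynomial time preprocessing that depends on the map but not on the counts, baselines or score. Implied constants may depend on $d$, and $\log x$ in an asymptotic bound means $\log(x+2)$.

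### 2.2. Profiles and envelopes

The *profile* of a set $A$ of locations is

$$h_A(\rho)=\sum_{s_i\in A}(c_i-\rho b_i)^+=\max_{S\subseteq A}\{C(S)-\rho B(S)\},\qquad\rho\in\mathbb R .$$

The *envelope* of a family of neighbourhoods is $H=\max_A h_A$. It is convex and piecewise linear, and its *pieces* are the maximal intervals on which it is affine.

Suppose that $h_A(\rho)=H(\rho)$ at an interior point of a piece, and let $S=\{s_i\in A:c_i/b_i>\rho\}$. The affine function defined by $S$ lies below $H$ and touches it at $\rho$. It therefore equals $H$ throughout the piece, and so does $h_A$. We call $S$ a *candidate* for that piece.

*Lemma 1.* Choose one candidate for each piece of $H$. For every admissible $F$, one of them maximizes $F$ over all subsets of the neighbourhoods.

*Proof.* Consider the convex hull of the points $(B(S),C(S))$ for all such subsets. The candidates give the vertices of its upper boundary. Increasing $C$ until this boundary is reached does not decrease $F$. By quasi-convexity, the maximum along an edge is attained at an end point. ∎

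For Poisson counts with a specified relative risk $q>1$, the maximized log-likelihood ratio is $\log(q)\,H\{(q-1)/\log q\}$. The candidates for $\rho>1$ are thus the maximum likelihood clusters as $q$ varies.

## 3. Sharing work between neighbourhoods

### 3.1. The size of an envelope

Given sets $A_1,\dots,A_M$, arrange the distinct priorities in their union in a binary search tree, with one priority at each node. Let $U_v$ be the set of locations whose priorities lie in the subtree at $v$. We place the priority of a median location of $U_v$ at $v$, so that $|U_v|$ at least halves from parent to child. Let $t(v)$ be the number of distinct sets $A_i\cap U_v$.

*Theorem 1.* The envelope of $A_1,\dots,A_M$ has at most $M+\sum_v t(v)$ pieces.

*Proof.* Write $h_i=h_{A_i}$. Mark an interior point of each piece, avoiding the priorities. The *owner* of a marked point is the least $i$ for which $h_i=H$ there. A *link* is an open interval between two successive marked points of the same owner. The number of pieces is at most $M$ plus the number of links.

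Let $(\rho,\rho')$ be a link with owner $i$. Since $h_i$ has different slopes at $\rho$ and $\rho'$, the link contains a priority. Let $v$ be the lowest common ancestor of the nodes whose priorities lie in the link. Then the priority $\pi_v$ at $v$ lies in the link, and no location outside $U_v$ has its priority there. Give the link the label $(v,A_i\cap U_v)$. It suffices to show that the labels are distinct.

Suppose that distinct links $(\rho,\rho')$ and $(\sigma,\sigma')$, with owners $i\le j$, have the same label. Both contain $\pi_v$. Links of one owner are disjoint, so $i<j$. The sets $A_i$ and $A_j$ agree on $U_v$, so $h_i-h_j$ is affine on the closure of the union of the two links. By the definition of ownership, it is non-negative at $\rho$ and $\rho'$ and negative at $\sigma$ and $\sigma'$. Its value at $\pi_v$ is then both non-negative and negative, which is a contradiction. ∎

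*Corollary 1.* Let $A_1,\dots,A_M$ be distinct, with intersection $K$, and let $w=\sum_{i<M}|A_i\triangle A_{i+1}|$. The envelope of the sets $A_i\setminus K$ has $O(1+w\log w)$ pieces.

*Proof.* We have $M\le w+1$, and the sets $A_i\setminus K$ involve at most $w$ locations. The tree has at most $w$ nodes and $O(\log w)$ levels. Moreover,

$$t(v)\le1+\sum_{i<M}|(A_i\triangle A_{i+1})\cap U_v|.$$

The sets $U_v$ on one level are disjoint, so each level contributes at most $2w$. ∎

### 3.2. Scanning along a tour

A *tour* is an ordering $A_1,\dots,A_M$ of the distinct neighbourhoods, stored as $A_1$ followed by lists of insertions and deletions. Its *length* is $W=|A_1|+\sum_{i<M}|A_i\triangle A_{i+1}|$.

*Theorem 2.* Given a tour of length $W$, the envelope can be computed in $O(W\log^2W)$ operations. If the largest neighbourhood has $k$ locations, any admissible score can be maximized with $O(W\log k)$ evaluations and $O(W\log^2k)$ other operations.

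*Proof.* For an interval $J$ of indices, let $K_J=\bigcap_{i\in J}A_i$, let $E_J$ be the envelope of the sets $A_i\setminus K_J$ for $i\in J$, and let $w_J$ be the number of changes between consecutive sets in $J$. For a single index, $E_J=0$. If $J$ has first and second halves $J_1$ and $J_2$, then

$$E_J=\max\bigl(E_{J_1}+h_{K_{J_1}\setminus K_J},\;E_{J_2}+h_{K_{J_2}\setminus K_J}\bigr).\tag{1}$$

The set $K_{J_1}\setminus K_J$ consists of the locations that do not change within $J_1$ and whose first change in $J$ is a deletion. Similarly, $K_{J_2}\setminus K_J$ consists of those that do not change within $J_2$ and whose last change in $J$ is an insertion. Both sets can be found and sorted by priority in $O(w_J\log w_J)$ operations.

Sums and maxima of two piecewise linear functions take time linear in their numbers of pieces. By corollary 1, equation (1) therefore costs $O(w_J\log w_J)$. A tour with $w$ changes needs $O(\log w)$ levels of recursion, at a total cost of $O(w\log^2w)$. Adding the profile of the common intersection proves the first claim.

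For the second, cut the tour greedily into maximal stretches with at most $k$ internal changes. There are at most $W/k+1\le2W/k$ stretches. The envelope of each has $O(k\log k)$ pieces and costs $O(k\log^2k)$ operations. Evaluate $F$ at the coefficients $(C,B)$ of every piece and apply lemma 1. Storing with each piece the index of a neighbourhood that attains it allows the best subset to be recovered in $O(W)$ operations. ∎

Short tours follow from packing bounds by a standard argument. Call a family *$\delta$-separated* if $|A\triangle A'|\ge\delta$ for all distinct members.

*Lemma 2.* Let $d\ge2$. Suppose that, in a family of $M$ sets, every $\delta$-separated subfamily with at least two members has at most $(\Lambda/\delta)^d$ members. Then some ordering has $\sum_{i<M}|A_i\triangle A_{i+1}|=O(\Lambda M^{1-1/d})$.

*Proof.* Choose the sets one at a time, each as far as possible from those already chosen. If the $j$th is at distance $\delta_j$ from its nearest predecessor, the first $j$ are $\delta_j$-separated, so $\delta_j\le\Lambda j^{-1/d}$. Joining each set to its nearest predecessor gives a tree of length $O(\Lambda M^{1-1/d})$. A depth-first ordering has at most twice this length. ∎

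### 3.3. The fixed $k$ scan and multiscan $k$

*Theorem 3.* In the plane, after preprocessing of the map, the fixed $k$ scan can be computed for any admissible score with $O(Nk^{1/2}\log k)$ evaluations and $O(Nk^{1/2}\log^2k)$ other operations. For the multiscan $k$, the bounds are $O(Nk_{\max}^{3/2}\log k_{\max})$ and $O(Nk_{\max}^{3/2}\log^2k_{\max})$.

*Proof.* Perturb the locations, preserving the neighbourhoods, so that no three are collinear and no four lie on a circle. For such a set, at most $2(j+1)N$ circles pass through three locations and have exactly $j$ locations in their interior (Lee, 1982; Clarkson and Shor, 1989; see also Ardila, 2004).

Represent the disc $\{s:|s|^2-2s\cdot p<y\}$ by the point $(p,y)\in\mathbb R^3$. It contains $s_i$ exactly when this point lies above the plane $y=|s_i|^2-2s_i\cdot p$. Any three of these $N$ planes meet in one *vertex*, which represents the circle through the three locations and lies on no other plane.

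Fix an integer $t$ with $1\le t\le(N-2)/2$, and start from a point, on none of the planes, that represents a $k$-neighbourhood $A$.

(a) Follow a generic line through this point, in a direction with at least $t$ crossings, and take its first $t$ crossings with the planes.

(b) From each crossing, do the same along a generic line within the plane just reached.

(c) From each new crossing, do the same along the line common to the two planes reached.

This produces $t^3$ ordered triples of planes, and hence at least $t^3/6$ vertices. Each route meets at most $3t$ planes. The set of locations inside each resulting circle therefore differs from $A$ in at most $3t$ elements.

Now take two or more $k$-neighbourhoods whose pairwise distances exceed $6t$. Then $6t<\min(2k,N)$, so the construction applies and $k+3t+1\le2k$. Different neighbourhoods give disjoint sets of vertices, whose circles contain between $k-3t$ and $k+3t$ locations. The number of neighbourhoods is thus at most

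$$\frac{(6t+1)\,4kN}{t^3/6}=O(kN/t^2).$$

Taking $t=\lfloor(\delta-1)/6\rfloor$ bounds every $\delta$-separated subfamily by $O(kN/\delta^2)$ when $\delta\ge7$. For $\delta\le6$, the trivial bound $N$ suffices.

Lemma 2, with $d=2$ and $\Lambda=O\{(kN)^{1/2}\}$, gives a tour of length $O(Nk^{1/2})$, and theorem 2 applies. For the multiscan, run this scan for each $k\le k_{\max}$. ∎

### 3.4. The fixed $r$ scan

For a fixed radius, the logarithm can be removed from the number of evaluations.

*Theorem 4.* In $\mathbb R^d$, $d\ge2$, let $\bar k$ be the average neighbourhood size. After preprocessing of the map, the fixed $r$ scan can be computed for any admissible score with $O(N\bar k^{1-1/d})$ evaluations and $O(N\bar k^{1-1/d}\log^2N)$ other operations.

*Proof.* Partition space into cubes of side $r/\sqrt d$. Let cube $Q$ contain $n_Q$ locations and have $m_Q$ locations within distance $r$ of it. Consider the neighbourhoods centred in $Q$.

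An arrangement of $p$ spheres in $\mathbb R^d$ has $O(p^d)$ faces, so balls of radius $r$ cut out $O(p^d)$ subsets of any $p$ locations. In theorem 1 we thus have $t(v)=O\{\min(n_Q,|U_v|^d)\}$. Nodes with $2^{j-1}<|U_v|\le2^j$ have disjoint subtrees, so there are $O(m_Q2^{-j})$ of them. The number of pieces for $Q$ is therefore at most

$$n_Q+O\Bigl\{\sum_{j\ge0}m_Q2^{-j}\min(n_Q,2^{jd})\Bigr\}=O(m_Qn_Q^{1-1/d}).$$

To compute these pieces we use the packing lemma of Haussler (1995), in the form given by Matoušek (1999): if a family of subsets of $m$ points cuts out $O(p^d)$ subsets of every $p$ points, its $\delta$-separated subfamilies have $O\{(m/\delta)^d\}$ members, for $1\le\delta\le m$. Lemma 2 then gives a tour of length $O(m_Qn_Q^{1-1/d})$, and the first part of theorem 2 computes the envelope.

It remains to sum over cubes. Locations in one cube are mutual neighbours, so $\sum n_Q^2\le N\bar k$. Each $m_Q$ is at most the sum of $n_{Q'}$ over $O(1)$ nearby cubes, and $n_{Q'}n_Q^{1-1/d}\le n_{Q'}^{2-1/d}+n_Q^{2-1/d}$. By Hölder's inequality,

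$$\sum_Qm_Qn_Q^{1-1/d}=O\Bigl(\sum_Qn_Q^{2-1/d}\Bigr)=O\{N^{1/d}(N\bar k)^{1-1/d}\}.\qquad∎$$

### 3.5. Relation to earlier methods

Lemma 1 is a standard reduction in convex combinatorial optimization (Onn and Rothblum, 2004). In subset scanning, additivity at a fixed relative risk was exploited by Speakman *et al.* (2016). Recursions that combine sums and maxima, as in equation (1), were used by Eppstein (2018) for parametric closure problems. The labels in theorem 1 adapt the idea of one bridge per tree node from the dynamic convex hulls of Overmars and van Leeuwen (1981). Short tours, and the vertex counting used in theorem 3, go back to Chazelle and Welzl (1989).

Geometric accelerations such as those of Agarwal *et al.* (2006) and Walther (2010) score whole regions, whereas the scans here optimize over all subsets of each region. For these scans, we know of no earlier polynomial improvement on Neill's worst case bounds, and no earlier lower bounds of the kind that follow.

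## 4. Lower bounds

### 4.1. From pieces to evaluations

All four scans maximize $F(S)-L\tau$, where $\tau$ is a size attached to a neighbourhood containing $S$. For the localized scans there is only one size. Let the sizes be $\tau_1<\dots<\tau_p$, and let $H_l$ be the envelope of the neighbourhoods of size at most $\tau_l$.

Throughout Section 4, profiles and envelopes are restricted to $I=[1,2]$. Call $\tau_l$ *critical* if $l=1$ or if $H_l>H_{l-1}$ everywhere on $I$.

*Lemma 3.* Fix the map, the data and $L>0$. Let $P$ be the total number of pieces of the envelopes at critical sizes. Suppose that an algorithm accesses $F$ only by evaluation and, for every continuous admissible $F$, returns an optimal subset with probability at least $2/3$. Then it makes at least $2P/3-1$ evaluations in the worst case.

*Proof.* Put $\tilde H_l=H_l$ at critical sizes and $\tilde H_l=H_l+l\varepsilon$ otherwise. For small $\varepsilon>0$, we have $\tilde H_1<\dots<\tilde H_p$ on $I$. Let $g(\rho,\cdot)$ interpolate linearly between the values $g\{\rho,\tilde H_l(\rho)\}=L\tau_l$, with slope 1 outside their range. All its slopes lie in $[1/\lambda,\lambda]$ for some $\lambda$ independent of $\rho$. Define

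$$F_0(C,B)=\max_{\rho\in I}g(\rho,C-\rho B).$$

This is continuous, and it is admissible because it is a maximum of increasing functions of the linear forms $C-\rho B$. Under $F_0$, no penalized score exceeds 0.

Let $e$ be a piece at a critical size $\tau_l$, on which $H_l(\rho)=C_e-\rho B_e$, and let $\rho_e$ be an interior point of it. Then $F_0(C_e,B_e)=L\tau_l$. It follows that the $P$ points $(C_e,B_e)$ are distinct. Write $\Delta(\rho)=C-C_e-\rho(B-B_e)$ and define another continuous admissible score,

$$F_e(C,B)=\max\bigl[F_0(C,B),\;L\tau_l+\eta+\eta^{-1}\min\{0,\Delta(\rho_e)\}\bigr].$$

Take $0<\eta<1/(\lambda+1)$, and suppose that $F_e(C,B)>F_0(C,B)$. Then $F_0(C,B)<L\tau_l+\eta$, so $\Delta<\lambda\eta$ throughout $e$. If $\Delta(\rho_e)<0$, we also have $\lambda\Delta(\rho_e)<\eta+\Delta(\rho_e)/\eta$, which gives $\Delta(\rho_e)>-\eta$. These bounds force both coefficients of the affine function $\Delta$ to be $O(\eta)$ as $\eta\to0$.

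For small $\eta$, the sets $\{F_e\ne F_0\}$ are therefore disjoint, and each contains no subset totals other than $(C_e,B_e)$. Under $F_e$ the optimal penalized score is $\eta$, and only subsets with totals $(C_e,B_e)$ attain it.

Fix the random choices of an algorithm that makes at most $t$ evaluations, and run it on $F_0$. Its queries meet at most $t$ of the sets $\{F_e\ne F_0\}$. For every other $e$, it gives the same output on $F_e$ as on $F_0$, and this output is correct for at most one $e$. Averaging over $e$ and the random choices gives $(t+1)/P\ge2/3$. ∎

The algorithms in lemma 3 may know all the data, compute without limit and evaluate $F$ at arbitrary points. Theorems 5 and 6 refer to this model.

### 4.2. The localized scans and multiscan $k$

*Theorem 5.* For each $d\ge2$ there is a $k_0$ such that the following worst case bounds hold in $\mathbb R^d$.

(a) For $k_0\le k\le N/2$, the fixed $k$ scan needs $\Omega(Nk^{1-1/d})$ evaluations. So does the fixed $r$ scan on maps whose neighbourhoods have at most $k$ locations.

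(b) For $k_0\le k_{\max}\le N$, the multiscan $k$ needs $\Omega(Nk_{\max}^{2-1/d})$ evaluations.

*Proof.* Let $n\ge2$ and $m=n^{d-1}$. We build a map on which each of $\Omega(N)$ centres attains the envelope in each of $m$ subintervals of $I$. Call a location *inert* if it has count 0 and baseline 1, so that its profile vanishes on $I$. We allow coincident locations, since a small perturbation removes all ties without affecting the argument.

*Step 1: the map.* Let $v_0=0,v_1,\dots,v_d$ be the vertices of a regular simplex with unit edges. Let $u$ range over the $D=d(d+1)$ unit vectors $v_i-v_j$, $i\ne j$. In the plane, these point to the corners of a regular hexagon. For each $x\in\{0,\dots,n-1\}^d$, place an inert *central* location $z$ with $z\cdot v_i=x_i$ for $i=1,\dots,d$. Each $z\cdot u$ is an integer of absolute value less than $n$, and $\sum_uz\cdot u=0$.

For each $u$ and $t=0,\dots,3n$, place a *site* of $m+1$ locations at $(R+t)u$, and $m$ *fillers* at $(R+t+\frac12)u$. The site with $t=0$ is the *anchor* of its ray. There are

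$$N_0=n^d+D(3n+1)(2m+1)=\Theta(n^d)$$

locations in all.

As $R\to\infty$, the distance from $z$ to $(R+t)u$ is $R+t-z\cdot u+o(1)$. Take $R$ large and let $\sigma\in\{n,\dots,2n\}$. The ball of radius $R+\sigma+\frac14$ about $z$ contains all the central locations and, on ray $u$, the sites with $t\le\sigma+z\cdot u$ and the fillers between them. It has

$$k(\sigma)=n^d+D\{(\sigma+1)(m+1)+\sigma m\}$$

locations, whatever $z$ is. The next $Dm$ locations in order of distance from $z$ are fillers. We shall use the neighbourhood sizes $k(\sigma)+f$ with $0\le f\le Dm$.

A location on ray $u$ is at distance at least $2R$ from the locations on ray $-u$, and at most $\{\sqrt3+o(1)\}R$ from all others. Since $D\ge6$, those others number

$$n^d+(D-1)(3n+1)(2m+1)\ge k(2n)+Dm.$$

Its neighbourhoods of the sizes that we use, and those of radius less than $2R$, therefore miss an anchor entirely.

Take $G$ widely separated copies of this map, indexed by $g=0,\dots,G-1$. Surplus locations, needed to reach a total of $N$, are inert and are placed at $(R+3n+1)u$ on rays of the copies. This preserves all the properties of the neighbourhoods just described.

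*Step 2: the profiles available at a site.* Put $\rho_j=1+j/m$ for $0\le j\le m$, and $\rho_{m+1}=3$. Let $V$ be the space of continuous functions on $I$ that are affine on each $[\rho_{j-1},\rho_j]$, $1\le j\le m$. The functions $(\rho_j-\rho)^+$, $1\le j\le m+1$, form a basis of $V$, and their sum $\Phi$ is at least 1.

Give the locations of each site the priorities $\rho_1,\dots,\rho_{m+1}$. Their baselines are then the co-ordinates of the site's profile in this basis. Hence, for any $\phi\in V$ and all large $a$, positive baselines can be chosen to give the profile $a\Phi+\phi$. Give every filler count 3 and baseline 1.

*Step 3: the data.* Number the $M=Gn^d$ central locations by $X=\gamma+Y$, where $\gamma=gn^d$ and $Y=\sum_in^{i-1}x_i$. Since $2x_ix_j=x_i^2+x_j^2-(x_i-x_j)^2$, there are constants with $\alpha_{-u}=-\alpha_u$ and $\beta_{-u}=\beta_u$ such that

$$Y=\sum_u\alpha_u\,z\cdot u,\qquad Y^2=\sum_u\beta_u(z\cdot u)^2 .$$

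Let $\theta\in V$ take the values $0$ and $M-1$ alternately at $\rho_0,\dots,\rho_m$. In copy $g$, define the elements of $V$

$$\Psi_u(t)=2(\theta-\gamma)\alpha_ut-\beta_ut^2+(2\gamma\theta-\gamma^2)/D.$$

Pairing $u$ with $-u$ gives

$$\sum_u\Psi_u(\sigma+z\cdot u)=2X\theta-X^2-\sigma^2\sum_u\beta_u .$$

Give site $t\ge1$ on ray $u$ the profile $a\Phi+\Psi_u(t)-\Psi_u(t-1)$, and give the anchor the profile $a'\Phi+\Psi_u(0)$.

The neighbourhood of size $k(\sigma)+f$ about central location $X$ contains $D$ anchors, $D\sigma$ other sites and $D\sigma m+f$ fillers. The terms $\Psi_u$ telescope, so its profile is

$$\Gamma_\sigma(\rho)+f(3-\rho)+2X\theta(\rho)-X^2,\tag{2}$$

where $\Gamma_\sigma\in V$ does not depend on $X$. Choose $a'$ last, so large that a neighbourhood which misses an anchor has a smaller profile than (2) throughout $I$.

*Step 4: counting pieces.* Expression (2) is maximized by the integer $X$ nearest to $\theta(\rho)$. On each of the $m$ subintervals, $\Gamma_\sigma$ is affine and $\theta$ crosses $M-1$ half-integers. The envelope at size $k(\sigma)+f$ therefore has at least $m(M-1)$ pieces. For $f\ge1$, it exceeds the preceding envelope by $3-\rho>0$. Thus the multiscan $k$ has at least $(n+1)Dm$ critical sizes of this kind.

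For part (b), take the largest $n$ with $N_0\le k_{\max}$, and $G=\lfloor N/N_0\rfloor$. Then $M=\Theta(N)$, and lemma 3 applies with

$$P\ge(n+1)Dm^2(M-1)=\Omega(Nk_{\max}^{2-1/d}).$$

For part (a), take the largest $n$ with $N_0\le k$. In each copy, add $k-k(n)$ inert locations at one central point. This raises both sides of the counting inequality in step 1 equally. Take $G=\lfloor N/2k\rfloor$ and distribute the surplus so that no copy has more than $4k$ locations. The central $k$-neighbourhoods are now those of radius $r=R+n+\frac14$. Both localized scans have $P\ge m(M-1)=\Omega(Nk^{1-1/d})$. For the fixed $r$ statement, replace $k$ by $\lfloor k/4\rfloor$. ∎

### 4.3. The multiscan $r$

A penalty on radius can distinguish far more sizes than a penalty on the number of neighbours. This is enough to prevent any saving.

*Theorem 6.* For $16\le k_{\max}\le N$, the multiscan $r$ needs $\Omega(Nk_{\max}^2)$ evaluations in the worst case, even for locations on a line.

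*Proof.* Let $n=\lfloor(k_{\max}-2)/7\rfloor$ and $G=\lfloor N/(7n+2)\rfloor$. We use $G$ widely separated blocks, with any surplus locations inert and isolated. Put $\varepsilon_i=i/(5n)$ and $R_g=R+4ng$, where $R$ is large. Relative to its own origin, block $g\in\{0,\dots,G-1\}$ contains

(a) central locations at $i-\varepsilon_i$, for $1\le i\le n$, with baseline 1 and priority $1+i/(n+1)$, and

(b) outer locations of priority 3 at $R_g+t$ and $-(R_g+t+\frac12)$, for $0\le t\le3n$.

For $t\ge1$, the outer baselines are $n+1$ on the right and $n$ on the left. Let $Z$ be the total of the baselines assigned so far in one block. The two *anchors*, with $t=0$, each have baseline $a_g=(G+g)Z$.

Consider the radius $r=R_g+\sigma+\varepsilon_i$, for integers $n<\sigma\le2n$ and $1\le i\le n$. The ball of this radius about central location $j$ of block $g$ contains all the central locations of the block. It contains the left-hand locations with $t\le\sigma-j-1$. It contains the right-hand locations with $t\le\sigma+j$ if $j\le i$, and with $t\le\sigma+j-1$ otherwise. Its total outer baseline is

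$$2a_g+(2n+1)\sigma-n+j-(n+1)\mathbf 1(j>i).$$

This is uniquely maximized at $j=i$, where it exceeds $2a_g$. The corresponding neighbourhood $A$ has radius exactly $r$, and it loses an outer location at any smaller radius.

Every neighbourhood of radius at most $r$ about any remaining centre lies in an earlier block or contains at most one anchor. Its total baseline is at most $2a_g-Z$ in the first case and $2GZ\le2a_g$ in the second. Its profile is therefore at most $2a_g(3-\rho)$.

Thus $h_A$ strictly exceeds the profile of every other neighbourhood of radius at most $r$, throughout $I$. The radius $r$ is critical, and its envelope $h_A$ has $n+1$ pieces. There are $Gn^2$ such radii, so lemma 3 applies with $P\ge Gn^2(n+1)=\Omega(Nk_{\max}^2)$. ∎

## 5. The Poisson and Gaussian scores

The scores in lemma 3 were built for the purpose, and an algorithm for one particular score could exploit its formula. We now relate such algorithms to the negative triangle problem. After a change of sign, that problem asks whether three $n\times n$ integer matrices satisfy

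$$w_1(x,y)+w_2(x,j)+w_3(y,j)>0\quad\text{for some }x,y,j.\tag{3}$$

*Theorem 7.* Let $\kappa>1$. Suppose that the planar fixed $k$ scan, or the planar fixed $r$ scan, can be solved for all $k$ or $r$ in $O(N^\kappa)$ time for the EBP or EBG score with polynomially bounded integer counts and baselines. Then condition (3), with polynomially bounded entries, can be decided in $O(n^{2\kappa})$ time. The map used in the reduction depends only on $n$.

*Proof.* Place inert central locations at the points $(x,y)\in\{1,\dots,n\}^2$. Let $\ell_1=n(x-1)+y$, $\ell_2=x$ and $\ell_3=y$. For each $e$ and each value $t$ of $\ell_e$ on the central locations, place an upper and a lower site at distance $R$ on either side of the line $\ell_e=t-\frac12$, along its normal through the origin. Sites for $e=1$ have one location, and the others have $n$.

For $R$ a large multiple of $n^3$, a central location is within distance $R$ of exactly one site of each pair, namely the upper site if $\ell_e\ge t$ and the lower site otherwise. On each of the six rays, add one anchor at distance $R-3n$ from the origin and $k=4n^2+6$ inert locations at distance $R+3n$. The central $k$-neighbourhoods coincide with those of radius $R$. Every other neighbourhood, of either type, misses the anchor on the opposite ray. These properties survive a small perturbation to rational co-ordinates without ties.

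Let $T=F(2,1)$, and define $\psi$ near 1 by $F\{\psi(B),B\}=T$. For EBG, $\psi(B)=B+\sqrt B$. For EBP, $\psi'=(q-1)/\log q$ with $q=\psi(B)/B$. In both cases, $1<\psi'<2$ and $\psi''<0$ on $[1,1+2\delta]$ for a small constant $\delta>0$.

Divide the non-inert locations into groups $1,\dots,n$. Sites with $e=2,3$ have one location in each group. The other sites and the anchors belong to group 1. Give every site location baseline $\delta/n^2$. Give the anchors equal baselines, chosen so that group 1 has total baseline 1 in each central neighbourhood. Groups $1,\dots,j$ then have total baseline $B_j=1+2(j-1)\delta/n$ there. Give group 1 priority 2, and give group $j\ge2$ the priority

$$\{\psi(B_j)-\psi(B_{j-1})\}/(B_j-B_{j-1}).$$

These priorities decrease with $j$, with gaps at least inverse polynomial in $n$.

Order the non-inert locations of a central neighbourhood by priority. A prefix ending with a complete group has totals $(\psi(B_j),B_j)$ and score $T$. Any other prefix falls short of $T$ by at least an inverse polynomial amount. This follows from homogeneity of $F$ within group 1, and from $\psi''<0$ within later groups. Adding inert locations never increases a score.

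Now perturb the counts at the upper sites. For $e=2,3$, add to location $j$ of site $t$ the amount

$$\varepsilon\{w_e(t,j)-w_e(t-1,j)-w_e(t,j-1)+w_e(t-1,j-1)\},$$

where entries with a zero index are 0. For $e=1$, regard $w_1-\frac12$ as a function of $\ell_1$, extended by 0 at $\ell_1=0$, and add $\varepsilon$ times its first differences. In the neighbourhood of $(x,y)$, groups $1,\dots,j$ now have count

$$\psi(B_j)+\varepsilon\{w_1(x,y)+w_2(x,j)+w_3(y,j)-\tfrac12\}.$$

A sufficiently small inverse polynomial $\varepsilon$ preserves the order of the groups and the shortfall of the other prefixes. By the LTSS property, the best score in a central neighbourhood is above $T$ if condition (3) holds and below $T$ otherwise, with an inverse polynomial margin.

Both scores are non-negative, convex and homogeneous, and hence subadditive. A subset that misses an anchor therefore scores at most $5T/6+6\delta F(3,1)$, which is less than $T$ for small $\delta$. Finally, round the data to $O(\log n)$ bits, preserving the margin, and scale them to integers. The instance has $O(n^2)$ locations and is constructed in $n^2(\log n)^{O(1)}$ time. ∎

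The negative triangle problem is equivalent to all-pairs shortest paths under subcubic reductions (Vassilevska Williams and Williams, 2018). Exponents below 3 were obtained only recently, including 2.9995 (Alman and Vassilevska Williams, 2026) and 2.9964 (Saha and Ye, 2026). Theorem 7 therefore leaves room for a slight improvement on the exponent $3/2$ for these two scores. A scan in $O(N^{1.4})$ time, however, would give the exponent 2.8 for negative triangles.

## 6. Conclusions

For exact methods that access an arbitrary admissible score by evaluation, overlap between planar neighbourhoods is worth a factor $k^{1/2}$ in the worst case, up to a logarithm. This holds for both localized scans and for the multiscan $k$. For the fixed $r$ scan in $\mathbb R^d$, $d\ge2$, the saving is of order exactly $k^{1/d}$. For the multiscan $r$, Neill's bound is already optimal, so the choice between penalizing size and penalizing radius has a polynomial effect on the cost of the search.

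Our results concern worst case cost, and we have not measured the algorithms on surveillance data. Two theoretical questions remain open: whether the factor $\log k$ in the evaluation counts of theorem 3 is necessary, and whether the nearest neighbour bounds of theorem 5 can be attained for $d\ge3$.
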